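\documentclass{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\rps}{\mathrm{rps}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{A Short Proof of the Tie-breaking Agnostic Lower Bound\\ for Fictitious Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In fictitious play (FP), each player of a zero-sum game repeatedly best responds to the opponent's history. Karlin conjectured that the duality gap after $t$ steps is $O(t^{-1/2})$. Wang showed in 2025 that this fails even without ties: in a certain $10$-by-$10$ game, every best response after the first step is unique and the gap is $\Omega(t^{-1/3})$.

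This paper gives a short proof of Wang's theorem that can be checked by hand. The game consists of one copy of Rock-Paper-Scissors, three further actions with payoffs in $\{0,\pm1,\pm3\}$, and an opening action. The proof is an induction whose step is a table with six rows.
\end{abstract}

\section{Introduction}
In the zero-sum game with payoff matrix $A\in\mathbb{R}^{n\times m}$, the row player picks a probability vector $x$ to maximize $x^\top Ay$, and the column player picks a probability vector $y$ to minimize it. \emph{Fictitious play} (FP), due to \citet{brown}, looks for an equilibrium by repeated best responses. Starting from $x_0=\mathbf{0}$ and $y_0=\mathbf{0}$, step $t\ge1$ is
\begin{equation}
\label{eq:fp}
\begin{aligned}
i_t&\in\argmax_i\,(Ay_{t-1})[i], &\qquad x_t&=x_{t-1}+e_{i_t},\\
j_t&\in\argmin_j\,(A^\top x_{t-1})[j], & y_t&=y_{t-1}+e_{j_t}.
\end{aligned}
\end{equation}

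The duality gap of $(x_t/t,y_t/t)$ is always $O(t^{-1/(m+n-2)})$ \citep{robinson,shapiro}, and \citet{karlin} conjectured that it is $O(t^{-1/2})$. \citet{dp} gave a counterexample in which ties are broken adversarially. \citet{wang} removed the adversary, exhibiting a $10\times10$ game with gap $\Omega(t^{-1/3})$ and no ties after the first step.

Wang's game couples three copies of Rock-Paper-Scissors (RPS). The coupling solves a matrix equation and was found by brute-force search, and the proof compares the growth of competing copies over three ranges of time. A second proof, by \citet{alw26}, reaches every exponent $1/k$ through a general recursive construction. One may therefore ask:
\begin{quote}
\emph{Is there a counterexample whose whole trajectory can be written down and verified on a page?}
\end{quote}

This paper gives one. Theorem~\ref{thm:main} provides a $7\times7$ game, and by padding a $10\times10$ game, in which every best response after the first step is unique and the gap is $\Theta(t^{-1/3})$ at all times $t\ge1$. The proof uses no outside results. There is no matrix equation to solve and no estimate of competing growth rates. It only sums arithmetic progressions and adds multiples of the columns of a small integer matrix.

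At $t=1$ all actions are tied, so the opening must be specified. As in both earlier proofs, the players open with a designated action. It is listed first, so the lexicographic rule selects it. Any other fixed opening pair can be accommodated by permuting the rows and the columns.

\subsection{Related work}

\paragraph{Lower bounds} Restarting an embedded slow trajectory is already the idea of \citet{dp}. From \citet{wang} we take the symmetric setting and the double loop, in which phase $k$ plays RPS for $\Theta(k^2)$ steps and gains $\Theta(k)$. We also take the opening action whose payoffs initialize the dynamics and remove the ties.

\citet{alw26} obtain the rate $\Theta(t^{-1/k})$ with $(k+1)^2-5$ actions, hence $11$ actions for $k=3$. That game keeps a single RPS block, and adds an action that detects the end of a phase and six actions that reset the block. The game below has the same outline, with three added actions in place of seven. Their Remark~1.4 also reports an alternative $7\times7$ game with rate $\Theta(t^{-1/3})$, and says that the argument for their main construction is simpler. The remark does not display the matrix, and we have not compared it with ours. The dimension seven should thus be credited to them. The contribution here is the short proof.

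\paragraph{Upper bounds} Karlin's rate does hold for diagonal games under lexicographic tie-breaking \citep{alw21}, and for weighted RPS games under symmetric initialization \citep{lpsw}.

\section{Preliminaries}
\subsection{Notations}
We write $v[i]$ for the $i$-th coordinate of a vector $v$ and $\max\{v\}$ for its largest coordinate. The standard basis vectors are $e_i$, and $\one$ is the all-ones vector. The duality gap of a pair of mixed strategies is
\[
\gap(x,y)=\max_i\,(Ay)[i]-\min_j\,(A^\top x)[j].
\]
A \emph{run} $i^{\ell}$ consists of $\ell$ consecutive plays of action $i$.

\subsection{Symmetric games}
Let $A=-A^\top$. If $x_t=y_t$, then the best responses of both players are the maximal coordinates of $U_t:=Ax_t$, and
\begin{equation}
\label{eq:gap}
\gap(x_t/t,y_t/t)=2\max\{U_t\}/t.
\end{equation}
If the maximal coordinate $i$ is unique, then $x_{t+1}=y_{t+1}$ and $U_{t+1}=U_t+Ae_i$.

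It is convenient to study this update first from an arbitrary initial vector and with a fixed tie-breaking rule. \emph{Lexicographic FP} on $A$ from $V_0$ is the sequence
\[
V_{t+1}=V_t+Ae_i,\qquad\text{where $i$ is the smallest index with }V_t[i]=\max\{V_t\}.
\]
Adding a multiple of $\one$ to $V_0$ does not change the actions played. Since $A$ has zero diagonal, we also have the following.

\begin{fact}
\label{fact:monotone}
Playing action $i$ leaves coordinate $i$ unchanged. Hence $\max\{V_t\}$ is nondecreasing.
\end{fact}

\section{The Rock-Paper-Scissors game}
Lexicographic FP on
\[
A_\rps=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}
\]
proceeds in \emph{rounds}, each made of a run of $1$, a run of $2$ and a run of $3$. We need the following version of the pattern of odd run lengths used by \citet{wang}. Its few lines of proof are in Appendix~\ref{app:rps}.

\begin{fact}
\label{fact:rps}
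Let $k\ge1$. From $(0,-2,-2k)$, the $3k$ runs of the first $k$ rounds have lengths
\[
3,\quad 2k+5,\ 2k+7,\ 2k+9,\ \dots,\ 8k+1.
\]
In these rounds, actions $1$, $2$, $3$ are played $5k^2-2k$, $5k^2+2k$, $5k^2+4k$ times respectively.
\end{fact}

\section{A Hard Instance for Fictitious Play}
The trajectory is divided into phases $k=1,2,\dots$. Phase $k$ raises the maximum from $k^2$ to $(k+1)^2$ in $\Theta(k^2)$ steps, and has two parts:
\begin{enumerate}
\item the $k$ rounds of RPS in Fact~\ref{fact:rps};
\item four single runs, of actions $1$, $6$, $5$ and $4$, which prepare the next phase.
\end{enumerate}
Section~\ref{sec:derive} explains the design and is not needed for the proof. Section~\ref{sec:instance} defines the game, and Section~\ref{sec:proof} verifies the trajectory.

\subsection{Deriving the instance}
\label{sec:derive}
Call the total distance of the three RPS coordinates from their maximum the \emph{spread}. A round raises the maximum by $2$ and the spread by $6$, and it takes time proportional to the spread. Left alone, RPS therefore needs order $k^4$ steps to reach height $k^2$, which is Karlin's rate. To get there in order $k^3$ steps, we interrupt it after $k$ rounds and take back the $6k$ units of spread.

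The interruption comes from a second RPS cycle $1\to6\to4\to1$, which shares action $1$ with the first. Actions $6$ and $4$ do not interact with $2$ and $3$. Coordinate $6$ starts far below the maximum and rises with each play of $1$, so it acts as a timer. It is set to take over when coordinate $3$ is about $2k$ below the maximum.

The spread is taken back by action $5$, whose column in the payoff matrix $M$ is chosen to be
\[
Me_5=Me_6+3(Me_4-Me_3).
\]
By skew-symmetry, $V[5]-V[6]-3(V[4]-V[3])$ never changes. So during the run of $6$, action $5$ takes over when coordinate $4$ has climbed to about the level of coordinate $3$. It then keeps the lead for the $2k$ steps that coordinate $4$ needs to reach the top. Each of these steps adds $3$ to coordinate $2$, for the required total of $6k$.

\subsection{The instance}
\label{sec:instance}
On actions $1,\dots,6$, define the skew-symmetric matrix $M$ and, for $k\ge1$, the vectors $W_k$ by
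\[
M=\left(\begin{array}{rrr|rrr}
0&-1&1&1&-1&-1\\
1&0&-1&0&3&0\\
-1&1&0&0&0&0\\\hline
-1&0&0&0&1&1\\
1&-3&0&-1&0&3\\
1&0&0&-1&-3&0
\end{array}\right),
\qquad
W_k=k^2\one+\begin{pmatrix}0\\-2\\-2k\\0\\-5k^2+8k-6\\-5k^2+2k\end{pmatrix}.
\]
Note that $\max\{W_k\}=k^2$. From now on, $(V_t)_{t\ge0}$ denotes lexicographic FP on $M$ from
\[
V_0=W_1=(1,-1,-1,1,-2,-2)^\top.
\]

Following \citet{wang}, we add an opening action $0$ that supplies both the initial vector and the tie-breaking rule:
\[
M_{aug}=\begin{pmatrix}0&-w^\top\\w&M\end{pmatrix},
\qquad w=W_1+c,\qquad c=(2.6,\,2.5,\,2.4,\,2.3,\,2.2,\,2.1)^\top.
\]
The next lemma is proved in Appendix~\ref{app:init}.

\begin{lemma}
\label{lem:init}
Run FP \eqref{eq:fp} on $M_{aug}$ with $i_1=j_1=0$. For every $t\ge1$ we have $x_t=y_t$, and coordinates $1,\dots,6$ of $U_t$ form the vector $V_{t-1}+c$. Moreover, $U_t$ has a unique maximal coordinate, which is not coordinate $0$.
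\end{lemma}

\subsection{Lower bound proof}
\label{sec:proof}

\begin{lemma}
\label{lem:phase}
For every $k\ge1$, lexicographic FP on $M$ goes from $W_k$ to $W_{k+1}$ in $25k^2+10k+6$ steps.
\end{lemma}

\begin{proof}
Subtract $k^2\one$ from all vectors. We claim that FP makes the plays in the left column below. Each row shows the resulting vector, with a box around the coordinate selected next.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|cccccc}
\text{plays}&1&2&3&4&5&6\\\hline
\text{(start)}&\boxed{0}&-2&-2k&0&-5k^2+8k-6&-5k^2+2k\\
k\text{ rounds}&\boxed{2k}&-6k-2&2k&-5k^2+2k&-15k^2-6&0\\
1^{2k+1}&2k&-4k-1&-1&-5k^2-1&-15k^2+2k-5&\boxed{2k+1}\\
6^{5k^2+2}&-5k^2+2k-2&-4k-1&-1&1&\boxed{2k+1}&2k+1\\
5^{2k}&-5k^2-2&2k-1&-1&\boxed{2k+1}&2k+1&-4k+1\\
4^{5k^2+2k+3}&\boxed{2k+1}&2k-1&-1&2k+1&-5k^2-2&-5k^2-6k-2
\end{array}
\]
Each row is the previous row plus the columns of $M$ that were played, where the counts for the $k$ rounds come from Fact~\ref{fact:rps}. The last row is $W_{k+1}-k^2\one$, and the number of plays is $25k^2+10k+6$. It remains to check that FP selects these plays.

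\medskip\noindent\emph{The $k$ rounds.} Along the plays of Fact~\ref{fact:rps}, the first three coordinates evolve as in RPS, so their maximum stays at least $0$. Ties go to the smaller index, so it suffices to show that the other three coordinates stay at most $0$.
\begin{itemize}
\item Coordinate $4$ starts at $0$ and never increases.
\item Coordinate $6$ ends at $0$ and never decreases.
\item Coordinate $5$ starts at $-3-(k-1)(5k-3)\le-3$, so it is at most $0$ during the first run $1^3$. After that it rises only in the last run of a stretch $2^{\ell}3^{\ell+2}1^{\ell+4}$ with $\ell\ge7$. In such a stretch it first loses $3\ell$ and then regains only $\ell+4$.
\end{itemize}

\noindent\emph{The four runs.} The coordinate being played is constant, so only a coordinate that it raises can displace it.
\begin{itemize}
\item Action $1$ raises coordinates $2$, $5$ and $6$. The first two stay negative, and coordinate $6$ exceeds $2k$ only after the last play of the run.
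\item Action $6$ raises coordinates $4$ and $5$. Coordinate $4$ ends at $1$, and coordinate $5$ reaches $2k+1$ only after the last play.
\item Action $5$ raises coordinates $2$ and $4$. Coordinate $2$ ends at $2k-1$, and coordinate $4$ reaches $2k+1$ only after the last play.
\item Action $4$ raises just coordinate $1$, which reaches $2k+1$ only after the last play.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}
\label{thm:main}
For every $n\ge7$, and in particular for $n=10$, there is a skew-symmetric matrix $A\in[-1,1]^{n\times n}$ with the following property. If both players open FP \eqref{eq:fp} with the first action, then all later best responses are unique, and
\[
\gap(x_t/t,y_t/t)=\Theta(t^{-1/3})\qquad\text{over all }t\ge1.
\]
\end{theorem}

\begin{proof}
Consider $M_{aug}$ first. Uniqueness is part of Lemma~\ref{lem:init}. Let $T_k=\sum_{j=1}^{k-1}(25j^2+10j+6)$, so that $V_{T_k}=W_k$ by Lemma~\ref{lem:phase}. Given $t\ge1$, choose $k\ge1$ with $T_k<t\le T_{k+1}$. Then $t=\Theta(k^3)$, and Fact~\ref{fact:monotone} gives
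\[
k^2\le\max\{V_{t-1}\}\le(k+1)^2.
\]
By Lemma~\ref{lem:init}, $\max\{U_t\}$ exceeds $\max\{V_{t-1}\}$ by a number between $2$ and $3$. Hence \eqref{eq:gap} yields
\[
\gap(x_t/t,y_t/t)=\Theta(k^2/t)=\Theta(t^{-1/3}).
\]

To obtain $n$ actions, add $n-7$ copies of action $0$. Their coordinates always equal $U_t[0]$, so they are never best responses after the first step. Finally, divide the matrix by $4$. This puts the entries in $[-1,1]$, preserves all best responses, and divides the gap by $4$.
\end{proof}

\subsection{Numerical example}
The first phase has $41$ steps. Written run by run, it is
\begin{align*}
W_1=(1,-1,-1,1,-2,-2)
&\xrightarrow{1^3}(1,2,-4,-2,1,1)
\xrightarrow{2^7}(-6,2,3,-2,-20,1)\\
&\xrightarrow{3^9}(3,-7,3,-2,-20,1)
\xrightarrow{1^3}(3,-4,0,-5,-17,4)\\
&\xrightarrow{6^7}(-4,-4,0,2,4,4)
\xrightarrow{5^2}(-6,2,0,4,4,-2)\\
&\xrightarrow{4^{10}}(4,2,0,4,-6,-12)=W_2.
\end{align*}
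Since $T_k\sim25k^3/3$, the proof above shows that the gap in $M_{aug}$ is asymptotic to $2(3/25)^{2/3}\,t^{-1/3}\approx0.49\,t^{-1/3}$.

\appendix
\section{The Matrix $M_{aug}$ in Full}
With the actions in the order $0,1,\dots,6$,
\[
M_{aug}=\left(\begin{array}{rrrrrrr}
0&-3.6&-1.5&-1.4&-3.3&-0.2&-0.1\\
3.6&0&-1&1&1&-1&-1\\
1.5&1&0&-1&0&3&0\\
1.4&-1&1&0&0&0&0\\
3.3&-1&0&0&0&1&1\\
0.2&1&-3&0&-1&0&3\\
0.1&1&0&0&-1&-3&0
\end{array}\right).
\]

\section{Omitted Proofs}
\subsection{Fact~\ref{fact:rps}}
\label{app:rps}
Let $a,b\ge0$ be integers and $s=a+b$. In RPS each action raises only its cyclic successor. Actions $2$ and $3$ take over once they are strictly ahead, while action $1$ takes over at a tie. One round from $(0,-a,-b)$ is therefore
\[
(0,-a,-b)\xrightarrow{1^{a+1}}(0,1,-s-1)\xrightarrow{2^{s+3}}(-s-3,1,2)\xrightarrow{3^{s+5}}2\cdot\one+(0,-(s+6),0).
\]
Start from $(a,b)=(2,2k)$ and number the rounds $j=0,\dots,k-1$. Round $j$ has $s=2k+6j+2$, and $a=s$ if $j\ge1$. Its run lengths are thus $2k+6j+3$, $2k+6j+5$ and $2k+6j+7$, except that the very first run is shorter by $2k$. The totals follow from $\sum_{j=0}^{k-1}(2k+6j+3)=5k^2$.\qed

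\subsection{Lemma~\ref{lem:init}}
\label{app:init}
We use induction on $t$. Suppose that $x_t=y_t$ and that coordinates $1,\dots,6$ of $U_t$ form $V_{t-1}+c$. This holds for $t=1$ by the choice of $w$.

Row $0$ of $M_{aug}$ is nonpositive, so $U_t[0]\le0$, while $\max\{V_{t-1}\}\ge1$ by Fact~\ref{fact:monotone}. Hence coordinate $0$ is not maximal. The vector $V_{t-1}$ is integral, and the entries of $c$ are strictly decreasing and differ by less than $1$. So $V_{t-1}+c$ has a unique maximal coordinate, namely the smallest index $i$ that maximizes $V_{t-1}$. Both players must play $i$ at step $t+1$. Thus $x_{t+1}=y_{t+1}$, and coordinates $1,\dots,6$ of $U_{t+1}$ form $V_{t-1}+c+Me_i=V_t+c$.\qed

\end{document}
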